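# RACE Attention Revisited: A One-Page Proof of the Approximation Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

RACE Attention (Joshi et al., 2025) estimates angular attention on $N$ tokens in linear time, using $L$ soft hash tables with $P$ hyperplanes each and temperature $\beta$. Its main theorem bounds the root-mean-square error by $\mathcal O\big(P/\beta+\sqrt{\log(N/\delta)/L}\big)\|V\|_F$ with probability $1-\delta$. The original proof passes through eleven intermediate statements, including the matrix Bernstein inequality and a perturbation analysis of the inverse normalizer. We give a one-page proof from a product formula, Hoeffding's inequality and a weighted-average identity. The resulting bound is stronger: it holds for every token, has explicit constants, and replaces $\|V\|_F$ by the largest row norm of $V$. The same argument covers causal masking, which the original paper left open.

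## 1 Introduction

Exact attention compares every query with every key, so its cost grows quadratically with the context. RACE Attention [1] avoids these comparisons by softly hashing queries and keys into a few buckets and letting each query read the bucket summaries. Its target is attention under a powered angular kernel, which YOSO [2] had earlier estimated with hard hashing. Theorem 2 of [1] bounds the distance to this target. We show that the theorem needs only scalar estimates.

**The Spectral Proof:** The only proof we know of is the original one. It bounds the kernel error in spectral norm by matrix Bernstein, and bounds the bias by comparing each soft assignment with its most likely bucket. A second concentration argument keeps the random denominators away from zero. A perturbation bound for their inverses then carries the kernel error to the output. Later work addresses other questions. SOCKET [3] analyzes a different estimator, with hard-hashed keys and a sampling stage, under a bound on bucket sizes. ELSAA [4] uses RACE as a component and studies the rank of a hybrid operator.

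**Ratio Estimates are Classical:** Bounding the error of a weighted average while dividing only by the *true* normalizer is a standard device in self-normalized importance sampling [5, 6]. Our Lemma 7 is an instance of it. Related passages from kernel error to attention error appear in [7, Lemma 1] and [8]. We also take two ingredients from [1]. Its Lemma 8 factorizes the softmax normalizer and splits a Gaussian integral at $1$. Its Lemma 10 applies Hoeffding's inequality entrywise, but only to control the denominators. Our contribution is to show that these elementary ingredients give the whole theorem.

**Key Idea:** Let $S$ and $\widehat S$ be the exact and estimated kernels, and let $O$ and $\widehat O$ be the corresponding outputs. Centering the values at the estimated output gives

$$
\Big(\sum_j S_{ij}\Big)\,(\widehat O_i-O_i)=\sum_j(\widehat S_{ij}-S_{ij})\,(V_j-\widehat O_i).
$$

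The random denominator now enters only through $\widehat O_i$, which is a convex combination of the values and hence bounded. It therefore suffices to estimate one kernel entry at a time. In each table, that entry is a product of $P$ independent one-bit terms, so its mean is an exact $P$-th power. We obtain the following.

**I. A short proof:** Two lemmas and one union bound prove the theorem for all $L$, $P$ and $\beta$, without matrix analysis or a case distinction on the denominators.

**II. A sharper bound:** The guarantee holds for each token and improves on the original by a factor of up to $\sqrt N$.

**III. Two extensions:** The same lemmas handle causal masking and remove $\log N$ from the root-mean-square bound.

## 2 Background

We use two classical facts and no lemma of [1].

### 2.1 Random Hyperplane Hashing

**Lemma 1** ([9, 10]). *If $x,y\in\mathbb R^d$ are nonzero vectors at angle $\theta$ and $w\sim\mathcal N(0,I_d)$, then*
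$$\Pr[\operatorname{sign}(w^\top x)=\operatorname{sign}(w^\top y)]=1-\theta/\pi.$$

### 2.2 Scalar Concentration

**Lemma 2** (Hoeffding [11]). *If $Z$ is the average of $L$ independent random variables with values in $[0,1]$, then for every $\tau>0$,*
$$\Pr[\,|Z-\mathbb EZ|\ge\tau\,]\le 2e^{-2L\tau^2}.$$

## 3 Revisiting RACE Attention

### 3.1 The Estimator

Let $Q,K,V\in\mathbb R^{N\times d}$ have rows $Q_i,K_j,V_j$, and let $\theta_{ij}$ be the angle between $Q_i$ and $K_j$. Fix integers $L,P\ge1$ and a temperature $\beta>0$.

Draw independent matrices $W^{(1)},\dots,W^{(L)}\in\mathbb R^{P\times d}$ with i.i.d. standard Gaussian entries. Table $\ell$ assigns to $x\in\mathbb R^d$ the following distribution on the corners $v\in\{\pm1\}^P$:

$$
[\phi^{(\ell)}(x)]_v=\frac{\exp\{\beta\, v^\top\tanh(W^{(\ell)}x)\}}{\sum_{v'}\exp\{\beta\, v'^\top\tanh(W^{(\ell)}x)\}} .
$$

The exact and estimated kernels are

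$$
S_{ij}=\Big(1-\frac{\theta_{ij}}{\pi}\Big)^P,\qquad
\widehat S_{ij}=\frac1L\sum_{\ell=1}^L\phi^{(\ell)}(Q_i)^\top\phi^{(\ell)}(K_j),
$$

and the outputs are

$$
O_i=\frac{\sum_j S_{ij}V_j}{\sum_j S_{ij}},\qquad
\widehat O_i=\frac{\sum_j\widehat S_{ij}V_j}{\sum_j\widehat S_{ij}} . \tag{1}
$$

Algorithm 1 of [1] returns exactly $\widehat O$, since its numerator is $\widehat SV$ and its denominator is $\widehat S\mathbf 1$. Each summand of $\widehat S_{ij}$ is an inner product of positive probability vectors, so it lies in $(0,1]$.

### 3.2 Theoretical Analysis

Write $\|V\|_{2,\infty}=\max_j\|V_j\|_2$ and $\|M\|_{\rm rms}=\big(\frac1N\sum_i\|M_i\|_2^2\big)^{1/2}$. We make two assumptions.

**(A0)** Every query and key has Euclidean norm at least $1$.

**(A1)** There is a constant $C_1>0$ with $\sum_jS_{ij}\ge C_1N$ for all $i$.

Condition (A1) is the one in [1]. Condition (A0) relaxes the unit-norm convention fixed in the setup of the proof in [1]. The further condition (A2) of [1], a bound on $\|S\|_2$, is not needed.

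**Theorem 3.** *Assume (A0) and (A1), and let $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
\max_i\|\widehat O_i-O_i\|_2\;\le\;\frac{2}{C_1}\left(\frac{3P}{\beta}+\sqrt{\frac{2\log(N/\delta)}{L}}\right)\|V\|_{2,\infty}. \tag{2}
$$

*A root mean square is at most a maximum, and $\|V\|_{2,\infty}\le\|V\|_F$. Hence (2) implies Theorem 2 of [1]:*

$$
\|\widehat O-O\|_{\rm rms}=\mathcal O\Big(\tfrac P\beta+\sqrt{\tfrac{\log(N/\delta)}{L}}\Big)\|V\|_F .
$$

The complete proof is in Appendix A. The change of norm matters at long contexts. If the values are unit vectors, then $\|V\|_F=\sqrt N$, so the original bound certifies constant accuracy only when $L$ is at least of order $N\log N$. The algorithm then takes quadratic time. For fixed $C_1$ and $\delta$, bound (2) certifies constant accuracy with $L=\mathcal O(\log N)$ and $\beta=\mathcal O(P)$.

Our proof also avoids two side issues in [1]. Lemma 10 there treats $\widehat S_{ij}$ as unbiased, which is false in general for finite $\beta$. The final step there assumes that $L$ is at least of order $\log(N/\delta)$.

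**Remark (Norms):** A lower bound on the norms is necessary, although the displayed theorem in [1] leaves it implicit. Take $N=2$, $d=1$, $Q=K=(\eta,-\eta)^\top$ and $V=(1,-1)^\top$. Then $S=I$, (A1) holds with $C_1=1/2$, and $O=V$. For any fixed $L$, $P$ and $\beta$, letting $\eta\to0$ makes every $\widehat S_{ij}$ tend to $2^{-P}$. Thus $\widehat O\to0$ and the error tends to $1$, however large $L$ and $\beta$ are.

**Remark (Causal masking):** In the causal setting, all sums in (1) run over $j\le i$. The resulting $\widehat O$ is the output of Algorithm 2 of [1], whose analysis is posed there as an open problem. Since token $i$ sees $i$ keys, the counterpart of (A1) is

**(A1′)** $\sum_{j\le i}S_{ij}\ge C_1\,i$ for all $i$.

**Corollary 4.** *Under (A0) and (A1′), the causal outputs satisfy (2) with probability at least $1-\delta$.*

For the root-mean-square error, $L$ need not grow with $N$ at all.

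**Corollary 5.** *In the setting of Theorem 3 or Corollary 4, with probability at least $1-\delta$,*

$$
\|\widehat O-O\|_{\rm rms}\le\frac2{C_1}\left(\frac{3P}\beta+\sqrt{\frac{\log(3/\delta)}L}\right)\|V\|_{2,\infty}.
$$

Both corollaries are proved in Appendix B, and neither is needed for Theorem 3.

## 4 Conclusion

The guarantee for RACE Attention reduces to the bias of one soft bit, the concentration of one kernel entry, and the stability of a weighted average. This reduction shortens the proof, sharpens the bound and extends it to causal attention. As in [1], the results concern angular attention, with inputs and temperature fixed independently of the hash tables.

## Appendix A: Proof of Theorem 3

### A.1 The bias of one kernel entry

We first compare the mean of the estimated kernel with the exact kernel.

**Lemma 6 (Bias).** *Under (A0), $|\mathbb E\widehat S_{ij}-S_{ij}|\le 3P/\beta$ for all $i,j$.*

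*Proof.* Let $g(z)=\tanh(\beta\tanh z)$, and consider one table, with rows $w_1,\dots,w_P$. The softmax weights factor over coordinates, and $e^{\pm a}/(e^a+e^{-a})=(1\pm\tanh a)/2$. Hence

$$
[\phi(x)]_v=\prod_{t=1}^P\frac{1+v_t\,g(w_t^\top x)}2,
\qquad\text{so}\qquad
\phi(Q_i)^\top\phi(K_j)=\prod_{t=1}^P\frac{1+g(w_t^\top Q_i)\,g(w_t^\top K_j)}2 .
$$

Put $X=w_1^\top Q_i$ and $Y=w_1^\top K_j$. Independence of the rows and Lemma 1 give, respectively,

$$
\mathbb E\widehat S_{ij}=\Big(\frac{1+\mathbb E[g(X)g(Y)]}2\Big)^P,\qquad
S_{ij}=\Big(\frac{1+\mathbb E[\operatorname{sign}X\,\operatorname{sign}Y]}2\Big)^P .
$$

Since $u\mapsto u^P$ is $P$-Lipschitz on $[0,1]$ and $|g|\le1$,

$$
|\mathbb E\widehat S_{ij}-S_{ij}|\le\frac P2\Big(\mathbb E|g(X)-\operatorname{sign}X|+\mathbb E|g(Y)-\operatorname{sign}Y|\Big).
$$

For $z\ge0$ we have $1-\tanh z\le2e^{-2z}$ and, by concavity, $\tanh z\ge\frac12\min(z,1)$. By (A0), $X$ is a centered Gaussian of variance at least $1$, so the density of $|X|$ is at most $1$. As $g$ is odd,

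$$
\mathbb E|g(X)-\operatorname{sign}X|\le 2\,\mathbb Ee^{-\beta\min(|X|,1)}\le 2\int_0^\infty e^{-\beta z}\,dz+2e^{-\beta}\le\frac3\beta ,
$$

where the last step uses $\beta e^{-\beta}\le 1/e$. The same bound holds for $Y$. ∎

### A.2 From kernel entries to outputs

The second lemma is deterministic and requires no lower bound on the size of the estimated denominator.

**Lemma 7 (Weighted averages).** *Let $y$ and $\widehat y$ be the weighted averages of $V_1,\dots,V_n$ under nonnegative weights $(a_j)$ and $(\widehat a_j)$, each with positive sum. Then*

$$
\|\widehat y-y\|_2\le 2\,\|V\|_{2,\infty}\,\frac{\sum_j|\widehat a_j-a_j|}{\sum_ja_j}.
$$

*Proof.* Since $\sum_j\widehat a_j(V_j-\widehat y)=0$,

$$
\sum_j(\widehat a_j-a_j)(V_j-\widehat y)=\Big(\sum_ja_j\Big)(\widehat y-y).
$$

Take norms, using $\|V_j-\widehat y\|_2\le2\|V\|_{2,\infty}$, which holds because $\widehat y$ is a convex combination of the values. ∎

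*Proof of Theorem 3.* If $N=1$, then $\widehat O=O$. Let $N\ge2$ and $\tau=\sqrt{2\log(N/\delta)/L}$. By Lemma 2, a union bound over the $N^2$ entries, and Lemma 6,

$$
|\widehat S_{ij}-S_{ij}|\le\frac{3P}\beta+\tau\qquad\text{for all }i,j, \tag{3}
$$

except with probability at most $2N^2(\delta/N)^4\le\delta$. When (3) holds, apply Lemma 7 to each row, with $a_j=S_{ij}$ and $\widehat a_j=\widehat S_{ij}$. The numerator of the ratio is at most $N(3P/\beta+\tau)$, and its denominator is at least $C_1N$ by (A1). This is (2). ∎

## Appendix B: Causal and Length-Free Bounds

*Proof of Corollary 4.* The case $N=1$ is again trivial. Otherwise, the event (3) does not depend on the mask. On this event, apply Lemma 7 to the first $i$ entries of row $i$. The numerator is at most $i(3P/\beta+\tau)$, and the denominator is at least $C_1i$ by (A1′). ∎

For the last result, a standard exponential-moment argument replaces the union bound.

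*Proof of Corollary 5.* Let $n_i=N$ without a mask and $n_i=i$ with the causal mask. Put

$$
\xi_{ij}=\widehat S_{ij}-\mathbb E\widehat S_{ij},\qquad
M=\frac1N\sum_{i=1}^N\frac1{n_i}\sum_{j\le n_i}\xi_{ij}^2 .
$$

Lemmas 6 and 7 give

$$
\|\widehat O_i-O_i\|_2\le\frac{2\|V\|_{2,\infty}}{C_1}\Big(\frac{3P}\beta+\frac1{n_i}\sum_{j\le n_i}|\xi_{ij}|\Big).
$$

By Cauchy–Schwarz in $j$ and the triangle inequality for the root mean square in $i$,

$$
\|\widehat O-O\|_{\rm rms}\le\frac{2\|V\|_{2,\infty}}{C_1}\Big(\frac{3P}\beta+\sqrt M\Big).
$$

Lemma 2 gives $\Pr[L\xi_{ij}^2>u]\le2e^{-2u}$, so

$$
\mathbb Ee^{L\xi_{ij}^2}=1+\int_0^\infty e^u\Pr[L\xi_{ij}^2>u]\,du\le3.
$$

Since $M$ is a convex combination of the $\xi_{ij}^2$, convexity of the exponential gives $\mathbb Ee^{LM}\le3$. By Markov's inequality, $M\le\log(3/\delta)/L$ with probability at least $1-\delta$. ∎
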